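# Metrics defined by separable min-max Bregman divergences: the vector case and sharp exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max Bregman divergence of two points is the radius of the smallest Bregman ball containing them. For a smooth generator $f$ with $f''>0$, Chen, Chen and Rao proved that its square root is a metric on numbers exactly when $(f'')^{-1/3}$ is concave. They conjectured that the same condition serves for the separable divergence of vectors and functions. We prove this conjecture. More generally, if $f\in C^2$, $f''>0$ and $(f'')^{-1/(\beta+2)}$ is concave for some $\beta\ge1$, then the power $1/(\beta+1)$ satisfies the triangle inequality over every measure space, and no larger exponent works for this whole class. For the power generators $f''(x)=x^{\alpha-2}$ on $(0,\infty)$, the largest exponent giving a metric is $1/\max\{2,\alpha,1-\alpha\}$, for every real $\alpha$ and in every dimension.

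**Key words.** Metrics, Bregman divergence, triangle inequality, capacity, Chernoff information

## 1. Introduction

A differentiable, strictly convex function $f$ generates a Bregman divergence. The squared Euclidean distance, the Kullback-Leibler divergence and the Itakura-Saito distance all arise in this way. These divergences do not satisfy the triangle inequality, on which methods such as nearest neighbor search in metric trees depend. One therefore looks for a symmetrization of which some power is a metric.

One possibility is to average the divergences from two points to their midpoint. For $f(x)=x\log x$ this gives the Jensen-Shannon divergence, whose square root is a metric [4, 7]. General scalar generators were treated in [2], the connection with conditionally positive definite kernels in [1], and matrix arguments in [8, 9]. In these results the two points carry equal weights.

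Another possibility is to take the radius of the smallest Bregman ball containing the two points. For vectors, and the divergence obtained by summing over coordinates, this radius is

$$M_f(x,y)=\max_{0\le p\le1}\sum_{i=1}^n\Big(pf(x_i)+(1-p)f(y_i)-f\big(px_i+(1-p)y_i\big)\Big).$$

Special cases are the capacity of a channel with two inputs and the Chernoff information in products of one-parameter exponential families [6]. For smooth $f$ with $f''>0$ and $n=1$, Chen, Chen and Rao [3] proved that $\sqrt{M_f}$ is a metric if and only if

$$3(\log f'')''\ge\big((\log f'')'\big)^2. \tag{1.1}$$

They conjectured [3, Sections 1 and 4] that (1.1) is also the right condition for vectors and functions, and they treated two generators. For $-\log x$ they obtained the exponent $1/2$, and for $x\log x$ the exponent $1/e$ [3, Theorems 4.10 and 4.8]. We know of no later published result on the conjecture. The difficulty is that the maximizing weight $p$ is shared by all coordinates and differs from one side of a triangle to another, so the scalar triangle inequalities cannot simply be summed. (Theorem 3.10 of [3] concerns a different quantity, in which each coordinate has its own weight.)

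We prove the conjecture as the case $\beta=1$ of a more general theorem. If $\beta\ge1$, $f''>0$ and

$$(\beta+2)(\log f'')''\ge\big((\log f'')'\big)^2, \tag{1.2}$$

then $M_f^{1/(\beta+1)}$ is a metric in every dimension. For each $\beta$, this exponent is the best possible under (1.2). We also characterize, with no smoothness assumption, the strictly convex $f$ for which $\sqrt{M_f}$ is a metric in all dimensions and for all coordinate weights. Finally, we find the exact exponent for every power generator.

The main step is to choose the weights on two sides of a triangle by a formula that involves neither the coordinates nor the generator. For $f(x)=1/x$, the resulting scalar inequality follows from a sum of two squares. Other generators are reached by comparison. The idea of comparing with the functions that give equality in (1.1) is due to [3, Section 3]. We carry it out by counting the sign changes of a kernel, a classical device from the theory of Tchebycheff systems [5].

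Section 2 reduces the problem to a three-point inequality for numbers, and Section 3 proves that inequality. Section 4 contains the main theorems and their applications. One longer proof is placed in the appendix.

## 2. Preliminaries and problem formulation

The following notation is used throughout.

- $\Omega$ is an open interval, and $f:\Omega\to\mathbb R$ is strictly convex.
- $q:=1-p$, $\mu:=1-\lambda$, and $\xi_+:=\max\{\xi,0\}$.
- LHS and RHS are the left and right sides of the relation under discussion.

**Definition 2.1.** For $x,y\in\Omega$ and $0\le p\le1$, let

$$m_f(p;x,y):=pf(x)+qf(y)-f(px+qy),\qquad m_f(x,y):=\max_{0\le p\le 1}m_f(p;x,y).$$

We have $m_f(p;x,y)=m_f(q;y,x)\ge0$, with strict inequality when $x\ne y$ and $0<p<1$. The next lemma is the standard Green function representation.

**Lemma 2.2.** *For $x<y$ define the tent function*

$$T_p^{x,y}(\xi):=\big(\min\{p(\xi-x),\,q(y-\xi)\}\big)_+ ,$$

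*whose peak is at $px+qy$. If $f\in C^2(\Omega)$, then*

$$m_f(p;x,y)=\int_x^y T_p^{x,y}(\xi)f''(\xi)\,d\xi. \tag{2.1}$$

*In particular, $m_f(p;x,y)$ does not decrease when either point moves away from the other.*

*Proof.* Integrate by parts on each side of the peak. The tent grows pointwise when the interval $[x,y]$ is enlarged. ∎

### 2.1. The classes of generators

**Definition 2.3.** For $\beta\ge1$, let $\mathcal F_\beta$ be the class of $f\in C^2(\Omega)$ such that $f''>0$ and $(f'')^{-1/(\beta+2)}$ is concave.

For $f\in C^4$ with $f''>0$, differentiating twice shows that this condition is (1.2). Thus $\mathcal F_1$ corresponds to (1.1).

For $\alpha\in\mathbb R$, let $f_\alpha$ be a function on $(0,\infty)$ with $f_\alpha''(x)=x^{\alpha-2}$. Up to affine terms, which do not affect $m_f$,

$$f_0(x)=-\log x,\qquad f_1(x)=x\log x,\qquad f_\alpha(x)=\frac{x^\alpha}{\alpha(\alpha-1)}\quad(\alpha\ne0,1).$$

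Directly from the definition,

$$f_\alpha\in\mathcal F_1\ \text{ for }-1\le\alpha\le2,\qquad f_{-\beta}\in\mathcal F_\beta\ \text{ for }\beta\ge1. \tag{2.2}$$

### 2.2. The min-max procedure for vectors and functions

Let $(E,\nu)$ be a measure space. For measurable $x,y:E\to\Omega$, define

$$M_f(x,y):=\sup_{0<p<1}\int_E m_f\big(p;x(\omega),y(\omega)\big)\,d\nu(\omega)\in[0,\infty].$$

This quantity is symmetric, and it vanishes exactly when $x=y$ almost everywhere. Hence, on any set where it is finite, only the triangle inequality is in question.

Vectors correspond to $E=\{1,\dots,n\}$ with positive masses $a_1,\dots,a_n$. In that case, for smooth $f$, [3, Theorem 2.9] gives the interpretation as a radius:

$$M_f(x,y)=\min_{w\in\Omega^n}\max\{B_f(x,w),B_f(y,w)\},$$

where $B_f(x,w)=\sum_i a_i\big(f(x_i)-f(w_i)-(x_i-w_i)f'(w_i)\big)$. We say that $M_f^r$ is *a metric in every dimension* if it is a metric on $\Omega^n$ for all $n$ and all positive $a_i$.

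**Lemma 2.4.** *Let $\beta\ge1$. Suppose that for all $p,\lambda\in(0,1)$ there are $s,t\in(0,1)$ such that*

$$m_f(p;x,z)\le\lambda^{-\beta}m_f(s;x,y)+\mu^{-\beta}m_f(t;y,z)\quad\text{for all }x,y,z\in\Omega. \tag{2.3}$$

*Then $M_f^{1/(\beta+1)}$ satisfies the triangle inequality over every measure space.*

*Proof.* Given functions $x,y,z$, put $d_1=M_f(x,y)^{1/(\beta+1)}$ and $d_2=M_f(y,z)^{1/(\beta+1)}$. We may assume $0<d_1,d_2<\infty$, the other cases being immediate. Take $\lambda=d_1/(d_1+d_2)$. Since $s$ and $t$ do not depend on $\omega$, integration of (2.3) gives, for every $p$,

$$\int_E m_f(p;x,z)\,d\nu\le\lambda^{-\beta}d_1^{\beta+1}+\mu^{-\beta}d_2^{\beta+1}=(d_1+d_2)^{\beta+1}.$$

Now take the supremum over $p$. ∎

Call a rule $(p,\lambda)\mapsto(s,t)$ *symmetric* if it also sends $(q,\mu)$ to $(1-t,1-s)$.

**Lemma 2.5.** *Let $f\in C^2(\Omega)$, and let $s,t$ be given by a symmetric rule. If (2.3) holds for all $p,\lambda$ whenever $x<y<z$, then it holds for all triples.*

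*Proof.* The case $x=z$ is trivial. Replacing $(p,\lambda,x,z)$ by $(q,\mu,z,x)$ leaves (2.3) unchanged, so assume $x<z$. The cases $y=x$ and $y=z$ follow by continuity. If $y\notin[x,z]$, then by Lemma 2.2 moving $y$ to the nearer endpoint does not increase the RHS. ∎

## 3. The three-point inequality in case of numbers

**Notation 3.1.** Given $p,\lambda\in(0,1)$, set

$$b:=\mu p+\lambda q,\qquad s:=\frac{p}{p+b},\qquad t:=\frac{b}{b+q}. \tag{3.1}$$

This rule is symmetric. Also set $\sigma:=\lambda(p+b)$ and $\tau:=\mu(b+q)$. Then

$$\sigma+\tau=1,\qquad b^2=\tau p^2+\sigma q^2. \tag{3.2}$$

Indeed, $\sigma+\tau=\lambda p+\mu q+b=1$. Moreover $p-b=\lambda(p-q)$, so $p^2-b^2=\sigma(p-q)=\sigma(p^2-q^2)$. Since $0<\sigma,\tau<1$, we also have

$$\frac s\lambda=\frac p\sigma>p,\qquad\frac{1-t}{\mu}=\frac q\tau>q. \tag{3.3}$$

We begin with the reciprocal function.

**Lemma 3.2.** *With the weights (3.1) and $\beta=1$, inequality (2.3) holds for $f(x)=1/x$ on $(0,\infty)$.*

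*Proof.* We first establish an identity. Let $X_1,X_2,X_3>0$, and put $S=X_1+X_2+X_3$ and $\Pi=\prod_{i<j}(X_i+X_j)$. For real $c_1,c_2,c_3$,

$$\sum_i\frac{c_i^2}{X_i}+\sum_{i<j}\frac{c_k^2-(c_i-c_j)^2}{X_i+X_j}
=\frac1\Pi\left[\Big(\sum_i c_iX_i\Big)^2+X_1X_2X_3\,S\,\Big(\sum_i\frac{c_i}{X_i}\Big)^2\right], \tag{3.4}$$

where $k$ is the index different from $i$ and $j$.

Both sides are quadratic forms in $c$, so by symmetry it suffices to compare two coefficients. The coefficient of $c_1c_2$ on the right is $2(X_1X_2+X_3S)/\Pi=2/(X_1+X_2)$, as on the left. The coefficient of $c_1^2$ on the left is

$$\frac1{X_1}+\frac1{X_2+X_3}-\frac1{X_1+X_2}-\frac1{X_1+X_3}.$$

Multiplied by $\Pi$, it becomes

$$\frac{S(X_1S+X_2X_3)}{X_1}-(S-X_1)(S+X_1)=X_1^2+\frac{X_2X_3S}{X_1},$$

in agreement with the right. This proves (3.4).

Now take $(X_1,X_2,X_3)=(px,by,qz)$. The three terms of (2.3) are

$$\begin{aligned}
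m_f(p;x,z)&=\frac{p^2}{X_1}+\frac{q^2}{X_3}-\frac1{X_1+X_3},\\
\lambda^{-1}m_f(s;x,y)&=\frac1\sigma\left(\frac{p^2}{X_1}+\frac{b^2}{X_2}-\frac{(p+b)^2}{X_1+X_2}\right),\\
\mu^{-1}m_f(t;y,z)&=\frac1\tau\left(\frac{b^2}{X_2}+\frac{q^2}{X_3}-\frac{(b+q)^2}{X_2+X_3}\right).
\end{aligned}$$

Since $\sigma+\tau=1$, the quantity $\sigma\tau\,(\mathrm{RHS}-\mathrm{LHS})$ for (2.3) equals

$$\frac{\tau^2p^2}{X_1}+\frac{b^2}{X_2}+\frac{\sigma^2q^2}{X_3}+\frac{\sigma\tau}{X_1+X_3}-\frac{\tau(p+b)^2}{X_1+X_2}-\frac{\sigma(b+q)^2}{X_2+X_3}. \tag{3.5}$$

Choose $(c_1,c_2,c_3)=(\tau p,-b,\sigma q)$. By (3.2),

$$\begin{aligned}
c_2^2-(c_1-c_3)^2&=\sigma\tau(p+q)^2=\sigma\tau,\\
(c_1-c_2)^2-c_3^2&=(\tau p+b)^2-\sigma(b^2-\tau p^2)=\tau(p+b)^2,\\
(c_3-c_2)^2-c_1^2&=(\sigma q+b)^2-\tau(b^2-\sigma q^2)=\sigma(b+q)^2.
\end{aligned}$$

Thus (3.5) is the LHS of (3.4), which is nonnegative. ∎

The same weights work for all steeper negative powers. The proof is given in the appendix.

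**Lemma 3.3.** *For every $\beta\ge1$, inequality (2.3) holds with the weights (3.1) for $f(x)=x^{-\beta}$ on $(0,\infty)$.*

We can now treat the whole class $\mathcal F_\beta$.

**Theorem 3.4.** *Let $\beta\ge1$ and $f\in\mathcal F_\beta$. Then (2.3) holds with the weights (3.1).*

*Proof.* By Lemma 2.5 we may assume $x<y<z$. By (2.1), we must show that $\int_x^zKf''\,d\xi\ge0$, where

$$K:=\lambda^{-\beta}T_s^{x,y}+\mu^{-\beta}T_t^{y,z}-T_p^{x,z}.$$

First we determine the signs of $K$. Put $u=sx+(1-s)y$ and $v=ty+(1-t)z$. By (3.3),

$$K(\xi)\ge(\lambda^{-\beta}s-p)(\xi-x)\ge0\quad\text{on }[x,u],$$

$$K(\xi)\ge(\mu^{-\beta}(1-t)-q)(z-\xi)\ge0\quad\text{on }[v,z].$$

On each of $[u,y]$ and $[y,v]$, the function $K$ is an affine function minus a concave one, hence convex. Also $K(y)=-T_p^{x,z}(y)<0$. Therefore there are points $u\le\xi_1<y<\xi_2\le v$ such that $K\le0$ on $[\xi_1,\xi_2]$ and $K\ge0$ on the rest of $[x,z]$.

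Let $h=(f'')^{-1/(\beta+2)}$, and let $\ell$ be the affine function agreeing with $h$ at $\xi_1$ and $\xi_2$. Since $h$ is positive and concave, $0<\ell\le h$ on $[\xi_1,\xi_2]$, and $\ell\ge h>0$ on the rest of $[x,z]$. It follows that $K\,(f''-\ell^{-\beta-2})\ge0$ throughout $[x,z]$, and so

$$\int_x^zKf''\,d\xi\ge\int_x^zK\ell^{-\beta-2}\,d\xi. \tag{3.6}$$

Suppose that $\ell$ has slope $k\ne0$, and write $g(\xi)=\xi^{-\beta}$. Then $(g\circ\ell)''=\beta(\beta+1)k^2\ell^{-\beta-2}$. By (2.1), the RHS of (3.6) is a positive multiple of

$$\lambda^{-\beta}m_g\big(s;\ell(x),\ell(y)\big)+\mu^{-\beta}m_g\big(t;\ell(y),\ell(z)\big)-m_g\big(p;\ell(x),\ell(z)\big),$$

which is nonnegative by Lemma 3.3. This argument applies to every nonconstant affine function that is positive on $[x,z]$. Letting the slope tend to zero shows that the RHS of (3.6) is also nonnegative when $\ell$ is constant. ∎

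## 4. Generalization to vector spaces: the conjecture and sharp exponents

### 4.1. Vectors and functions

**Theorem 4.1.** *Let $\beta\ge1$ and $f\in\mathcal F_\beta$. For every measure space $(E,\nu)$ and all measurable $x,y,z:E\to\Omega$,*

$$M_f(x,z)^{\frac1{\beta+1}}\le M_f(x,y)^{\frac1{\beta+1}}+M_f(y,z)^{\frac1{\beta+1}}.$$

*In particular, $M_f^{1/(\beta+1)}$ is a metric in every dimension.*

*Proof.* Combine Theorem 3.4 with Lemma 2.4. ∎

**Remark 4.2.** If $f$ extends continuously to a finite endpoint of $\Omega$, then (2.3) extends to that endpoint, so $x,y,z$ may take that value. Also, the weights (3.1) do not depend on $f$. Hence Theorem 4.1 remains true for vectors whose coordinates have different generators, all in $\mathcal F_\beta$.

For the converse we use the following result of Chen, Chen and Rao [3, Lemma 3.1]: *if $f\in C^\infty$ on an open interval, $f''>0$, and $\sqrt{m_f}$ is a metric there, then (1.1) holds.* The last assertion of the next theorem is their conjecture.

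**Theorem 4.3.** *For any strictly convex $f:\Omega\to\mathbb R$, the following are equivalent.*

1. *$f\in C^2(\Omega)$, $f''>0$, and $(f'')^{-1/3}$ is concave.*
2. *$\sqrt{M_f}$ satisfies the triangle inequality over every measure space.*
3. *$\sqrt{M_f}$ is a metric in every dimension.*

*If $f\in C^\infty$ and $f''>0$, these conditions hold if and only if $\sqrt{m_f}$ is a metric on $\Omega$, that is, if and only if (1.1) holds.*

*Proof.* Theorem 4.1 gives (1)⇒(2), and (2)⇒(3) is clear. Condition (3) includes the scalar case. For smooth $f$ with $f''>0$, the scalar case implies (1) by the quoted result. It remains to prove (3)⇒(1) without smoothness.

Let $J$ be an open interval with compact closure in $\Omega$. Let $\phi_\varepsilon$ be a smooth probability density, positive on $(-\varepsilon,\varepsilon)$ and zero elsewhere. For small $\varepsilon$, put

$$g_\varepsilon(x)=\int f(x+\eta)\phi_\varepsilon(\eta)\,d\eta,\qquad x\in J.$$

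This function is smooth. By strict convexity, the distributional second derivative of $f$ gives positive mass to every open interval, so $g_\varepsilon''>0$.

Riemann sums $\sum_i a_if(x+\eta_i)$ with $a_i>0$ converge to $g_\varepsilon$ uniformly on $J$. Apply (3) to the vectors $(x+\eta_i)_i$, $(y+\eta_i)_i$, $(z+\eta_i)_i$ with masses $a_i$, and pass to the limit. We find that $\sqrt{m_{g_\varepsilon}}$ is a metric on $J$. By the quoted result, $h_\varepsilon:=(g_\varepsilon'')^{-1/3}$ is concave on $J$.

Let $J'\subset J$ be a nondegenerate compact interval. Every positive concave function $h$ on $J$ satisfies $\max_{J'}h\le C\min_{J'}h$, with $C$ depending only on $J$ and $J'$. Moreover, since $f$ is strictly convex, $\int_{J'}h_\varepsilon^{-3}=\int_{J'}g_\varepsilon''$ stays between two positive constants as $\varepsilon\to0$. Hence $h_\varepsilon$ stays between two positive constants on $J'$.

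By concavity, a subsequence of $h_\varepsilon$ converges locally uniformly on $J$ to a positive concave function $h$. Then $f''=h^{-3}$ as distributions on $J$, and therefore classically, because $h$ is continuous. As $J$ was arbitrary, (1) follows. ∎

### 4.2. Sharp exponents

**Theorem 4.4.** *Let $\alpha\in\mathbb R$ and $r>0$. Fix any dimension $n\ge1$ and any positive masses $a_i$. Then $M_{f_\alpha}^{\,r}$ is a metric on $(0,\infty)^n$ if and only if*

$$r\le\frac1{\max\{2,\ \alpha,\ 1-\alpha\}}.$$

*For these $r$, the triangle inequality holds over every measure space. In particular, taking $\alpha=-\beta$ shows that the exponent in Theorem 4.1 cannot be increased for any $\beta\ge1$.*

*Proof.* *Sufficiency.* The triangle inequality is preserved under powers in $(0,1]$, so only the largest $r$ needs proof. For $\alpha\le2$, use (2.2) and Theorem 4.1.

For $\alpha>2$ we may take $f(x)=x^\alpha$. We verify (2.3) with $\beta=\alpha-1$ and the symmetric rule $s=t=p$. The function

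$$\varphi(c):=m_f(p;c,c+1)=\int_0^1T_p^{0,1}(\eta)f''(c+\eta)\,d\eta$$

increases with $c>0$. Let $x<y<z$ and $c=x/(z-x)$. Both $x/(y-x)$ and $y/(z-y)$ exceed $c$, so homogeneity gives

$$m_f(p;x,z)=(z-x)^\alpha\varphi(c),\quad m_f(p;x,y)\ge(y-x)^\alpha\varphi(c),\quad m_f(p;y,z)\ge(z-y)^\alpha\varphi(c).$$

By convexity, $(z-x)^\alpha\le\lambda^{1-\alpha}(y-x)^\alpha+\mu^{1-\alpha}(z-y)^\alpha$. This proves (2.3) for ordered triples, and Lemmas 2.5 and 2.4 apply.

*Necessity.* By varying only one coordinate, we may assume that $m_f^{\,r}$ is a metric on $(0,\infty)$. We derive three bounds.

(a) By (2.1), $m_f(x,y)\sim f''(1)(x-y)^2/8$ as $x,y\to1$. The triple $1-\delta,\,1,\,1+\delta$ with $\delta\to0$ gives $4^r\le2$, so $r\le1/2$.

(b) Let $f(x)=x^{-\beta}$ with $\beta=-\alpha>1$. For $z>y$ we have $m_f(p;y,z)\le y^{-\beta}$, and for each $p<1$ this quantity tends to $py^{-\beta}$ as $z\to\infty$. Hence $m_f(y,z)\to y^{-\beta}$. The triple $1,y,z$ therefore gives

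$$1\le m_f(1,y)^r+y^{-\beta r}. \tag{4.1}$$

Let $y\ge2$ and $\varepsilon=y^{-\beta/(\beta+1)}$. We have

$$1-m_f(p;1,y)=q(1-y^{-\beta})+(p+qy)^{-\beta}.$$

If $q\ge\varepsilon$, the first term is at least $\varepsilon/2$. Otherwise $p+qy\le2y^{1/(\beta+1)}$, and the second term is at least $2^{-\beta}\varepsilon$. Thus $m_f(1,y)\le1-2^{-\beta}\varepsilon$, and (4.1) yields

$$1-(1-2^{-\beta}\varepsilon)^r\le\varepsilon^{(\beta+1)r}.$$

Letting $\varepsilon\to0$ gives $r\le1/(\beta+1)=1/(1-\alpha)$.

(c) Let $f(x)=x^\alpha$ with $\alpha>2$. The triangle inequality extends to $[0,\infty)$ by continuity. For $0<y<1$,

$$m_f(p;0,1)-m_f(p;y,1)=(py+q)^\alpha-q^\alpha-py^\alpha\ge\alpha pq^{\alpha-1}y-y^\alpha.$$

As $y\to0$, the function $m_f(\cdot\,;y,1)$ converges uniformly to $m_f(\cdot\,;0,1)$, so its maximizer stays in a compact subset of $(0,1)$. Hence $m_f(y,1)\le(1-cy)\,m_f(0,1)$ for some $c>0$ and all small $y$. Since $m_f(0,y)=y^\alpha m_f(0,1)$, the triple $0,y,1$ gives $1\le y^{\alpha r}+(1-cy)^r$. Letting $y\to0$ gives $r\le1/\alpha$. ∎

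**Remark 4.5.** The limit of (1.2) as $\beta\to\infty$ is $(\log f'')''\ge0$. This condition guarantees no positive exponent. For $f(x)=e^{-x}$ on $\mathbb R$, the argument for (4.1) would give $1\le m_f(0,y)^r+e^{-ry}$. But for $y\ge2$, considering $q\ge1/y$ and $q<1/y$ separately gives

$$1-m_f(p;0,y)=q(1-e^{-y})+e^{-qy}\ge\frac1{2y}.$$

For every $r>0$ this is a contradiction when $y$ is large.

**Remark 4.6.** For a generator that is not a sum over coordinates, imposing (1.1) along all lines is not enough. Let $F(\xi,\eta)=\eta^2/\xi+\xi^2$ on $\xi>0$, and define $m_F$ as in Definition 2.1. On vertical lines $F$ is quadratic. On the line $\eta=k\xi+c$ it equals $c^2/\xi+\xi^2$ up to affine terms. This function is in $\mathcal F_1$, because $(c^2\xi^{-3}+1)^{-1/3}$ has the nonincreasing derivative $c^2(c^2+\xi^3)^{-4/3}$.

Now take $x=\delta(1,1)$, $y=\delta(2,2)$ and $z=\delta(1,0)$. As $\delta\to0$,

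$$m_F(y,x)/\delta\to0,\qquad m_F(x,z)/\delta\to\tfrac14,\qquad m_F(\tfrac12;y,z)/\delta\to\tfrac13.$$

So no positive power of $m_F$ is a metric.

### 4.3. Capacity, Itakura-Saito distance and Chernoff information

The two vector theorems of [3] concern $\alpha=0$ and $\alpha=1$. For $\alpha=0$, Theorem 4.1 recovers their result on the min-max Itakura-Saito distance. For $\alpha=1$, together with Remark 4.2, it replaces their exponent $1/e$ for capacity by $1/2$, which is optimal by part (a) above.

The general criterion also has a statistical form. The Chernoff information of two probability densities $P,Q$ is $C(P,Q)=-\log\inf_{0<p<1}\int P^pQ^{1-p}$.

**Corollary 4.7.** *For $i=1,\dots,n$, let $\{P^{(i)}_x\}$ be a nondegenerate natural exponential family on $\mathbb R$, with natural parameter $x$ in an open interval $\Omega_i$. Then $\sqrt C$ is a metric on the set of product laws $P^{(1)}_{x_1}\otimes\dots\otimes P^{(n)}_{x_n}$ if and only if the cumulants of every member of every factor satisfy*

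$$3\kappa_2\kappa_4\ge4\kappa_3^2.$$

*Proof.* Write the density of $P_x^{(i)}$ as $e^{x\xi-\psi_i(x)}$ with respect to its base measure. Direct integration gives the known formula [6]

$$C=\max_p\sum_i m_{\psi_i}(p;x_i,y_i).$$

Each $\psi_i$ is smooth, with $\psi_i''>0$ and $\psi_i^{(k)}=\kappa_k$. The cumulant inequality is therefore (1.1) for $\psi_i$. Sufficiency follows from Theorem 4.1 and Remark 4.2. Necessity follows by varying one coordinate and applying Theorem 4.3. ∎

The condition holds for normal laws of fixed variance, and for gamma and inverse Gaussian laws of fixed shape. Up to reflection and a constant factor, these correspond to $\alpha=2$, $0$ and $1/2$. For the Poisson family $\psi(x)=e^x$, and by Remark 4.5 no positive power of $C$ is a metric.

## Appendix A. Proof of Lemma 3.3

By Lemmas 3.2 and 2.5, we may assume $\beta>1$ and $0<x<y<z$. Put $u=sx+(1-s)y$ and $v=ty+(1-t)z$, and consider the tents

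$$T_0=T_p^{x,z},\qquad T_1=T_s^{\lambda x,\lambda y},\qquad T_2=T_t^{\mu y,\mu z}.$$

The peaks of $T_1$ and $T_2$ are at $\lambda u$ and $\mu v$. By homogeneity, $\lambda^{-\beta}m_f(s;x,y)=m_f(s;\lambda x,\lambda y)$, and likewise for the other term. So, by (2.1), we have to prove

$$\int_0^\infty(T_1+T_2-T_0)\,\xi^{-\beta-2}\,d\xi\ge0. \tag{A.1}$$

For $0<L\le\infty$, define

$$\Psi(L):=\int_0^L(T_1+T_2-T_0)\,\xi^{-3}\,d\xi.$$

Since $\xi^{1-\beta}=(\beta-1)\int_\xi^\infty L^{-\beta}\,dL$, the LHS of (A.1) equals $(\beta-1)\int_0^\infty\Psi(L)L^{-\beta}\,dL$. It is therefore enough to show that $\Psi\ge0$.

We also use the limit of $\Psi$ as $z\to\infty$, namely

$$\Phi_p(L):=\int_0^LD_p\,\xi^{-3}\,d\xi,\qquad D_p(\xi):=T_1(\xi)+t(\xi-\mu y)_+-p(\xi-x)_+ .$$

Lemma 3.2 says that $\Psi(\infty)\ge0$. As $z\to\infty$, the tents $T_2$ and $T_0$ increase to $t(\xi-\mu y)_+$ and $p(\xi-x)_+$, both integrable against $\xi^{-3}$. Hence $\Phi_p(\infty)\ge0$ as well.

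The following observation is used twice.

(∗) If a function on $[L_*,\infty)$ is first nondecreasing and then nonincreasing, either part possibly being empty, and if it is nonnegative at $L_*$ and in the limit at $\infty$, then it is nonnegative throughout.

**Step 1: $\Psi(L)\ge0$ and $\Phi_p(L)\ge0$ for $L\le L_0:=\max\{x,\lambda u\}$.**

For $L\le x$, the subtracted terms vanish on $(0,L]$. For $L\le\lambda u$, we have $T_1(\xi)=s(\xi-\lambda x)_+$ on $(0,L]$. The substitution $\xi=\lambda\eta$ and (3.3) give

$$\int_0^LT_1\,\xi^{-3}\,d\xi=\frac s\lambda\int_0^{L/\lambda}(\eta-x)_+\,\eta^{-3}\,d\eta\ge\int_0^Lp(\eta-x)_+\,\eta^{-3}\,d\eta.$$

Since $T_0(\eta)\le p(\eta-x)_+$, both claims follow.

**Step 2: $\Phi_p(L)\ge0$ for all $L$.**

Suppose first that $p\ge1/2$. Then $b\le p$, so $t=b/(b+q)\le p$. On $[L_0,\infty)$, the three terms of $D_p$ have slopes at most $0$, $t$ and $-p$. Thus $D_p$ is nonincreasing there, and (∗) applies to $\Phi_p$ with $L_*=L_0$.

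Suppose now that $p<1/2$. Then $p<b<q$, so each of $s$, $1-s$ and $t$ is at least $p$. Consequently

$$D_p(\xi)\ge p\Big[\big(\min\{\xi-\lambda x,\lambda y-\xi\}\big)_++(\xi-\mu y)_+-(\xi-x)_+\Big]=2p\,D_{1/2}(\xi).$$

Here $D_{1/2}$ is formed with the same $\lambda,x,y$, and (3.1) gives $s=t=1/2$ for it. Hence $\Phi_p\ge2p\,\Phi_{1/2}\ge0$ by the first case.

**Step 3: $\Psi(L)\ge0$ for all $L$.**

If $L\le\mu v$, then $T_2(\xi)=t(\xi-\mu y)_+$ on $(0,L]$, so $\Psi(L)\ge\Phi_p(L)\ge0$. Together with Step 1, this covers all $L\le L_1:=\max\{x,\lambda u,\mu v\}$. Note that $L_1<z$. For $L_1\le\xi<z$,

$$\frac{(T_1+T_2-T_0)(\xi)}{z-\xi}=(1-s)\frac{(\lambda y-\xi)_+}{z-\xi}+(1-t)\frac{(\mu z-\xi)_+}{z-\xi}-\min\Big\{p\,\frac{\xi-x}{z-\xi},\ q\Big\}.$$

The first two terms are nonincreasing in $\xi$, because $\lambda y<z$ and $\mu z<z$. The minimum is nondecreasing. So on $[L_1,z)$ the function $T_1+T_2-T_0$ can change sign only from positive to negative, and it vanishes for $\xi\ge z$. Thus (∗) applies to $\Psi$ with $L_*=L_1$. This proves $\Psi\ge0$, and hence (A.1). ∎
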